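# A Short Proof of the Phase Diagram for Constrained Integer Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ integers be drawn independently and uniformly from $\{1,\dots,M\}$, with $\kappa=n^{-1}\log_2M$ bounded away from $0$ and $\infty$. They are to be split into two subsets whose cardinalities differ by $bn$ and whose sums are as close as possible. Borgs, Chayes, Mertens and Pittel proved that this problem has a perfect, a hard and a sorted phase, leaving undecided a region $\kappa_-(b)<\kappa<\kappa_c(b)$ between the first two. We give a short, self-contained proof of their phase diagram, including the asymptotic formula for the number of perfect partitions. The main step is an elementary variance bound, which compares the number of partitions of a given discrepancy with its average over nearby discrepancies. The proof also settles the undecided region: if $b$ stays below a constant smaller than $\sqrt2-1$, the transition from the perfect to the hard phase occurs at $\kappa_c(b)$.

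## 1. Introduction

The integer partitioning problem asks for a division of $n$ given integers into two subsets with the smallest possible *discrepancy*, the absolute difference of the two sums. A partition of discrepancy $0$ or $1$ is called *perfect*. We take the integers to be independent and uniform on $\{1,\dots,M\}$, and we prescribe the *bias* $s$, the difference of the two cardinalities. The relevant parameters are $\kappa=n^{-1}\log_2M$ and $b=|s|/n$.

We begin with earlier work. Karmarkar, Karp, Lueker and Odlyzko [6] found the order of the median optimal discrepancy for real weights by a second moment argument. For integer weights and no constraint on the bias, Gent and Walsh [4] observed a transition numerically. Mertens [8] predicted its location $\kappa=1$, and Borgs, Chayes and Pittel [2] proved it. Ferreira and Fontanari [3] noticed that the constrained problem changes character at
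$$b_c=\sqrt2-1 .$$

The phase diagram in the $\kappa b$-plane is due to Borgs, Chayes, Mertens and Pittel [1]. To describe it, let $U$ be uniform on $[0,1]$ and put $v=(U,1)$. For $\theta=(\zeta,\eta)$, write $h=\theta\cdot v=\zeta U+\eta$ and
$$L(\theta)=b\eta+\mathbb E\log(2\cosh h).$$
The stationary points of $L$ are the solutions of the *saddle point equations*
$$\mathbb E[v\tanh h]=(0,-b). \tag{1.1}$$
For $b<b_c$ there is exactly one solution. At that solution, set $p=e^{-h}/(2\cosh h)$, $q=1-p$, and
$$\kappa_c(b)=\frac{L(\theta)}{\log 2},\qquad \kappa_-(b)=-\log_2\mathbb E(p^2+q^2).$$
The main result of [1] is that, with probability tending to one:

- for $b<b_c$ and $\kappa<\kappa_-(b)$, there are about $2^{(\kappa_c-\kappa)n}$ perfect partitions (the *perfect phase*);
- for $b<b_c$ and $\kappa>\kappa_c(b)$, the optimal discrepancy is exponentially large, yet exponentially smaller than $M$ (the *hard phase*);
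- for $b>b_c$, it is optimal to fill the larger subset with the smallest integers (the *sorted phase*).

Later work treats related questions, such as subset sums of fixed composition [7] and partitions into more than two subsets [9]. We know of no other proof of this phase diagram.

The proof in [1] represents the number of partitions as a random Fourier integral. Its difficult part is the range of high frequencies, where cancellation is extracted from a fourfold oscillatory integral. The hard phase requires two further Fourier analyses, one for each bound on the optimal discrepancy.

We replace the analysis of high frequencies by an elementary fact: the distribution of a sum of two independent uniform variables is a trapezoid, and so has a small slope. This lets us compare the number of partitions of a given discrepancy with its average over a long window (Lemma 5.1). The average is a routine Gaussian integral, whose tail can be bounded in absolute value (Lemma 5.2). The resulting single estimate gives the perfect phase and both bounds in the hard phase. It holds for all $\kappa$ considered, so the undecided region disappears with no additional work.

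Several ingredients come from earlier work. The generating function, the saddle point, the Gaussian approximation near it, and the idea of the argument for the sorted phase are those of [1]. Splitting two sign vectors into the coordinates where they agree and disagree is standard in second moment computations for this problem. Impagliazzo and Naor [5] used pairwise independence to show that random subset sums are equidistributed in a cyclic group, and Lemma 5.1 can be viewed as an analogue over the integers. Deriving a local limit theorem from a coarser theorem and a smoothness bound is also an established method; see Röllin and Ross [10]. Our contribution is Lemma 5.1 and the reduction based on it.

The paper is organized as follows. Section 2 states the results, Section 3 sets up the proof, and Section 4 solves (1.1). Sections 5, 6 and 7 treat the three phases. Section 8 lists some remaining questions.

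## 2. Statement of Main Results

Let $X_1,\dots,X_n$ be independent and uniform on $\{1,\dots,M\}$. As in [1], we assume throughout that $\kappa$ stays bounded away from $0$ and $\infty$.

A partition is represented by a vector $\sigma\in\{-1,1\}^n$. Its discrepancy is $|\sigma\cdot X|$ and its bias is $\sigma\cdot\mathbf e$, where $\mathbf e=(1,\dots,1)$. We take $0\le s\le n$ with $s\equiv n\pmod 2$, and define
$$Z_n(\ell,s)=\#\{\sigma:\ \sigma\cdot X=\ell,\ \sigma\cdot\mathbf e=s\}.$$
Call $\ell$ *admissible* if $\ell\equiv\sum_jX_j\pmod2$. For other $\ell$ the count is zero. Let $d_{opt}$ be the least discrepancy among vectors of bias $s$, and let $Z_{opt}$ be the number of vectors attaining it.

The parameters $M,s,\ell$ are deterministic functions of $n$. In Theorems 2–4, a hypothesis such as $b<b_c$ or $\kappa>\kappa_c(b)$ means that the inequality holds by a fixed positive margin for all large $n$. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with very high probability* (w.v.h.p.) if its probability is $1-O(e^{-\delta\log^2n})$ for some $\delta>0$.

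**Theorem 1.** *For each $b\in[0,b_c)$, the equations (1.1) have exactly one solution.*

From now on $\theta=(\zeta,\eta)$ denotes this solution. Define
$$H=\mathbb E\frac{vv^{T}}{\cosh^2h},\qquad K=\operatorname{Cov}(v\tanh h),\qquad \gamma^2=\operatorname{Var}\log(2\cosh h).$$
With $v_j=(X_j/M,1)$ and $h_j=\theta\cdot v_j$, let
$$S_n=\frac1{\sqrt n}\sum_{j=1}^n\bigl(\log(2\cosh h_j)-\mathbb E\log(2\cosh h)\bigr),\qquad
\tau_n=\frac1{\sqrt n}\Bigl((\ell/M,s)+\sum_{j=1}^nv_j\tanh h_j\Bigr).$$
Finally, put
$$W_\ell=2^{(\kappa_c(b)-\kappa)n}\,e^{\sqrt n\,S_n+\zeta\ell/M},\qquad
\Lambda_\ell=\frac{2\,W_\ell}{\pi n\sqrt{\det H}}\exp\Bigl(-\frac12\tau_n^TH^{-1}\tau_n\Bigr).$$

**Theorem 2.** *Let $b<b_c$, $\kappa<\kappa_c(b)$ and $\ell=o(M\sqrt n)$. Then w.v.h.p., if $\ell$ is admissible,*
$$Z_n(\ell,s)=(1+o(1))\Lambda_\ell=2^{(\kappa_c(b)-\kappa)n}\,e^{\sqrt n\,S_n+o(\sqrt n)}. \tag{2.1}$$
*In particular, w.v.h.p. there are exponentially many perfect partitions. If $b$ converges, then $S_n$ and $\tau_n$ converge in distribution to centered Gaussians with variance $\gamma^2$ and covariance matrix $K$, evaluated at the limit of $b$.*

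Write $x_+=\max(x,0)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Let $b<b_c$.*

*(a) If $\kappa>\kappa_c(b)$, then w.v.h.p. there is no perfect partition,*
$$d_{opt}=2^{(\kappa-\kappa_c(b))n}\,e^{-\sqrt n\,S_n+O(\log^2n)},$$
*and the optimal partition is unique (up to $\sigma\mapsto-\sigma$ when $s=0$).*

*(b) With no assumption on $\kappa-\kappa_c(b)$, w.v.h.p.*
$$d_{opt}\le2^{(\kappa-\kappa_c(b))_+n+O(\sqrt n\log n)},\qquad Z_{opt}\le2^{(\kappa_c(b)-\kappa)_+n+O(\sqrt n\log n)}.$$

*(c) If $b\to b_0\in(0,b_c)$ and $\sqrt n\,(\kappa-\kappa_c(b))\to\lambda\in\mathbb R$, then the probability that a perfect partition exists tends to $\Phi\bigl(-\lambda\log2/\gamma(b_0)\bigr)$.*

**Theorem 4.** *Let $b>b_c$. Then w.h.p. the only optimal partition is the one that assigns $+1$ to the $(n+s)/2$ smallest integers, and*
$$d_{opt}=(1+o(1))\,\frac{Mn}4\bigl((1+b)^2-2\bigr).$$

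**Remark 2.1.** These statements contain Theorems 1–4 of [1], together with the sharp formula of its Remark 2.1 and Theorem 5.1. (We use the numbering of the arXiv version.) To compare them, use the inequality $\kappa_-\le\kappa_c$, proved in (4.2) below. It shows that Theorem 2 covers the range $\kappa<\kappa_-$. It also shows that for $\kappa>\kappa_-$, Theorem 3(b) implies the bounds $d_{opt}\le2^{(\kappa-\kappa_-+\varepsilon)n}$ and $Z_{opt}\le2^{(\kappa_c-\kappa_-+\varepsilon)n}$ of [1]. The matrix $R$ of [1] is $H/2$. Our $\tau_n$ differs from the vector used there by a sign and a deterministic $o(1)$ shift.

The extension of (2.1) up to $\kappa_c$, the upper bound and uniqueness in (a), and part (c) answer questions raised in Remarks 2.2 and 2.4 and Section 9.1 of [1]. We do not revisit the supplementary results of [1] on the linear programming relaxation and on $\mathbb EZ_n$.

## 3. Preliminaries and Outline of the Proof

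### 3.1 The generating function

For $z\in\mathbb C^2$ let
$$G(z)=\sum_{\sigma}\exp\Bigl(z_1\frac{\ell-\sigma\cdot X}{M}+z_2(s-\sigma\cdot\mathbf e)\Bigr)
=e^{z\cdot(\ell/M,s)}\prod_{j=1}^n2\cosh(z\cdot v_j). \tag{3.1}$$
The definitions in Section 2 give
$$G(\theta)=MW_\ell,\qquad \nabla\log G(\theta)=\sqrt n\,\tau_n,\qquad \nabla^2\log G(\theta)=\sum_{j}\frac{v_jv_j^T}{\cosh^2h_j}=:nH_n. \tag{3.2}$$

### 3.2 Averages over windows

Put
$$B=e^{\log^2n},\qquad w=\lfloor MB^{-6}\rfloor,\qquad A_m(\ell)=\frac1m\sum_{k=0}^{m-1}Z_n(\ell+2k,s)\quad(1\le m\le w).$$
The number $B$ grows faster than any power of $n$, and more slowly than $\exp(n^a)$ for any $a>0$.

The perfect phase concerns $A_1$. The hard phase concerns $A_m$ with $m$ near $2^{(\kappa-\kappa_c)n}$. We compare each of these with the long average $A_w$, and then compute $A_w$ once.

In Sections 4.2–6 we assume that $b<b_c$ by a fixed margin, that $|\ell|\le M\sqrt n$, and that $n$ is large. The positive constants $c,C$ may change from line to line. All constants, error terms and probability bounds are uniform in $\ell$ and $m$.

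## 4. Solution of the Saddle Point Equations

### 4.1 Existence and uniqueness

**Proof of Theorem 1.** Let $\theta\in\mathbb R^2$ be arbitrary for the moment. The variable $\chi=\operatorname{sign}(2^{-1/2}-U)$ satisfies $\mathbb E[\chi v]=(0,b_c)$. Hence $b_c|\eta|=|\mathbb E[\chi h]|\le\mathbb E|h|$, and
$$L(\theta)\ge\Bigl(1-\frac b{b_c}\Bigr)\mathbb E|h|+\mathbb E\log\bigl(1+e^{-2|h|}\bigr). \tag{4.1}$$
Since $\theta\mapsto\mathbb E|\theta\cdot v|$ is a norm, $L$ tends to infinity with $|\theta|$ and so attains its minimum. Its Hessian $\mathbb E[vv^T/\cosh^2h]$ is positive definite everywhere, so there is no other stationary point. ∎

The minimum is at most $L(0)=\log2$. By (4.1), the solution $\theta$ therefore stays bounded while $b$ stays away from $b_c$. In that range the eigenvalues of $H$ lie in $[c,C]$, and (4.1) gives $\kappa_c(b)\ge c$. Boundedness and uniqueness also show that $\theta$ is continuous in $b$.

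If $b>0$, then (1.1) forces $\zeta x+\eta$ to change sign in $(0,1)$. Thus $\log\cosh h$ is nonconstant, as is $(a\cdot v)\tanh h$ for every $a\ne0$. So $\gamma>0$ and $K$ is positive definite.

Finally, $p\log p+q\log q=h\tanh h-\log(2\cosh h)$, and $\mathbb E[h\tanh h]=-b\eta$ by (1.1). Jensen's inequality gives
$$\kappa_c(b)=-\mathbb E(p\log_2p+q\log_2q)\ge-\log_2\mathbb E(p^2+q^2)=\kappa_-(b). \tag{4.2}$$

### 4.2 Fluctuations at the saddle point

By (1.1), each entry of $S_n$, of $\tau_n-(\ell/(M\sqrt n),0)$ and of $\sqrt n(H_n-H)$ has the form
$$n^{-1/2}\sum_j\bigl(f(X_j/M)-\mathbb Ef(U)\bigr),\qquad |f|,|f'|\le C .$$
Here $\mathbb Ef(X_j/M)=\mathbb Ef(U)+O(1/M)$. The central limit theorem for bounded triangular arrays gives the Gaussian limits in Theorem 2.

By Hoeffding's inequality, each such expression is w.v.h.p. at most $\varepsilon\log n$ in absolute value, for any fixed $\varepsilon>0$. Hence w.v.h.p.
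$$|S_n|\le\log n,\qquad \tau_n^TH^{-1}\tau_n\le\log^2n,\qquad \|H_n-H\|\le n^{-1/2}\log n. \tag{4.3}$$
On this event,
$$W_\ell/B\le\Lambda_\ell\le W_\ell. \tag{4.4}$$

## 5. The Perfect Phase

The two lemmas of this section make no assumption on $\kappa-\kappa_c(b)$.

### 5.1 Comparison of short and long windows

**Lemma 5.1.** *For each $1\le m\le w$, with probability at least $1-1/B$,*
$$|A_m(\ell)-A_w(\ell)|\le B\sqrt{W_\ell/m}+B^{-2}W_\ell .$$

**Proof.** Let $N=\lfloor M/n\rfloor$, and cut $\{1,\dots,M\}$ into $n$ intervals of $N$ or $N+1$ points. Reveal which interval contains each $X_j$, and write $\mathbb P'$ and $\mathbb E'$ for conditional probability and expectation. Under $\mathbb P'$, the $X_j$ are independent and uniform on their intervals.

*The candidates.* Let $\Omega$ be the set of $\sigma$ of bias $s$ with $\mathbb P'(|\sigma\cdot X-\ell|\le2w)>0$. This set depends only on the revealed intervals. Moving the $X_j$ inside their intervals changes $\sigma\cdot X$ by at most $nN\le M$. So every $\sigma\in\Omega$ satisfies $|\sigma\cdot X-\ell|\le2M$, and contributes at least $e^{-2|\zeta|}$ to the sum (3.1) for $G(\theta)$. Thus, for every outcome,
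$$|\Omega|\le e^{2|\zeta|}G(\theta)\le CMW_\ell. \tag{5.1}$$

Let $\mu_m$ be the uniform probability mass function on $\{\ell+2k:0\le k<m\}$, and put $g=\mu_m-\mu_w$. Then
$$A_m(\ell)-A_w(\ell)=\sum_{\sigma\in\Omega}g(\sigma\cdot X),\qquad \sum g=0,\qquad\sum|g|\le2,\qquad\sum g^2=\frac1m-\frac1w.$$

*The trapezoid.* Let $Y$ be a signed sum of some of the $X_j$. For every integer $a$,
$$\mathbb P'(Y=a)\le\frac1N,\qquad |\mathbb P'(Y=a+1)-\mathbb P'(Y=a)|\le\frac1{N^2}. \tag{5.2}$$
The first bound needs at least one summand, and the second at least two. Indeed, the first is clear for one summand. For two summands, uniform on integer intervals $I$ and $J$, the probability of $a$ is $|I\cap(a-J)|/(|I||J|)$, and the numerator changes by at most one when $a$ increases by one. Adding further independent summands preserves both bounds.

*The second moment.* Call a pair $\sigma,\sigma'\in\Omega$ *generic* if the two vectors agree in at least two coordinates and disagree in at least two. Let $Y$ be the sum of $\sigma_jX_j$ over the agreements, and $Y'$ the sum over the disagreements. These are independent under $\mathbb P'$, and $\sigma\cdot X=Y+Y'$, $\sigma'\cdot X=Y-Y'$. Therefore
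$$\mathbb P'(\sigma\cdot X=\ell+2k,\ \sigma'\cdot X=\ell+2k')=\mathbb P'(Y=\ell+k+k')\,\mathbb P'(Y'=k-k'). \tag{5.3}$$
For $0\le k,k'<w$, (5.2) shows that this is within $3w/N^3$ of $\mathbb P'(Y=\ell)\,\mathbb P'(Y'=0)$. The latter does not depend on $k,k'$, so it cancels when summed against $g(\ell+2k)g(\ell+2k')$. Hence a generic pair satisfies
$$\bigl|\mathbb E'[g(\sigma\cdot X)g(\sigma'\cdot X)]\bigr|\le12w/N^3 .$$

At most $2(n+1)|\Omega|$ ordered pairs are not generic. Each contributes at most $1/(mN)$, by the Cauchy–Schwarz inequality and the bound $\mathbb E'[g(\sigma\cdot X)^2]\le N^{-1}\sum g^2$. Summing over all pairs and using (5.1), we obtain
$$\mathbb E'\bigl[(A_m-A_w)^2\bigr]\le V:=\frac{2(n+1)|\Omega|}{mN}+\frac{12w|\Omega|^2}{N^3}\le Cn^3\Bigl(\frac{W_\ell}m+B^{-6}W_\ell^2\Bigr).$$
The quantity $V$ depends only on the revealed intervals. Markov's inequality under $\mathbb P'$ gives $(A_m-A_w)^2\le BV$ with probability at least $1-1/B$. Since $Cn^3\le B$, the lemma follows. ∎

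### 5.2 The long window

**Lemma 5.2.** *W.v.h.p., if $\ell$ is admissible, then $A_w(\ell)=(1+o(1))\Lambda_\ell$.*

**Proof.** Suppose that $\ell$ is admissible and that (4.3) holds. Put
$$\theta^*=(\zeta^*,\eta^*)=\theta-n^{-1/2}H^{-1}\tau_n,\qquad D(x)=\frac1w\sum_{k=0}^{w-1}e^{2ikx}.$$
Then $|\theta^*-\theta|=O(n^{-1/2}\log n)$. For $|x|,|y|\le\pi/2$ write $u=(Mx,y)$. All the differences $\ell-\sigma\cdot X$ and $s-\sigma\cdot\mathbf e$ are even, so integrating (3.1) term by term gives
$$\frac1{\pi^2}\iint G(\theta^*+iu)D(x)\,dx\,dy=\frac1w\sum_{k=0}^{w-1}e^{-2k\zeta^*/M}Z_n(\ell+2k,s)=(1+o(1))A_w(\ell). \tag{5.4}$$
We split the integral at $|u|=r:=n^{-2/5}$.

*The region $|u|\le r$.* The function $\log\cosh$ is analytic, with bounded third derivative, in the strip $|\operatorname{Im}z|\le1$. By (3.2) and (4.3), for $z\in\mathbb C^2$ with $|z|\le2r$,
$$\log G(\theta+z)=\log(MW_\ell)+\sqrt n\,\tau_n\cdot z+\frac n2z^THz+O\bigl(r^2\sqrt n\log n+nr^3\bigr).$$
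The error is $o(1)$. At $z=\theta^*-\theta+iu$ the terms linear in $u$ cancel, leaving
$$G(\theta^*+iu)=(1+o(1))\,MW_\ell\exp\Bigl(-\frac12\tau_n^TH^{-1}\tau_n-\frac n2u^THu\Bigr). \tag{5.5}$$
In this region $D(x)=1+o(1)$ and $dx\,dy=du/M$. Since $nr^2\to\infty$, the integral of $e^{-nu^THu/2}$ over $|u|\le r$ is $(1+o(1))\,2\pi/(n\sqrt{\det H})$. So the region contributes $(1+o(1))\Lambda_\ell$ to (5.4).

*The region $|u|>r$.* For real $a,t$ we have $|\cosh(a+it)|^2=\cosh^2a-\sin^2t$. Also, $\theta^*$ is bounded, and $G(\theta^*)\le2MW_\ell$ by (5.5). Thus, for a deterministic $c\in(0,1)$,
$$|G(\theta^*+iu)|\le2MW_\ell\,\Pi(x,y),\qquad \Pi(x,y):=\prod_{j=1}^n\bigl(1-c\sin^2(xX_j+y)\bigr).$$
We estimate $\Pi$ under the unconditioned law of $X$, using
$$\mathbb E\sin^2(xX_1+y)\ge c\min(1,|u|^2). \tag{5.6}$$
To prove (5.6), suppose first that $|Mx|\le3/2$. Then $|xX_1+y|\le(3+\pi)/2<\pi$, so the left side is at least $c\,\mathbb E(u\cdot v_1)^2\ge c|u|^2$. If instead $|Mx|>3/2$, then $|\mathbb Ee^{2ixX_1}|\le1/(M|\sin x|)\le3/4$, and the left side is at least $1/8$.

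By independence, $\mathbb E\,\Pi(x,y)\le e^{-cn^{1/5}}$ for $|u|>r$. Moreover $|D(x)|\le\min\{1,1/(w|\sin x|)\}$, so
$$\int|D(x)|\,dx\le\frac{C\log w}w\le\frac{CnB^6}M.$$
Markov's inequality now shows that
$$M\iint_{|u|>r}\Pi(x,y)\,|D(x)|\,dx\,dy\le B^{-2}$$
except with probability at most $CnB^8e^{-cn^{1/5}}$. So w.v.h.p. this region contributes $O(B^{-2}W_\ell)$, which is $o(\Lambda_\ell)$ by (4.4). ∎

### 5.3 Asymptotic enumeration

The two lemmas and (4.4) give our main estimate.

**Corollary 5.1.** *Let $b<b_c$, $|\ell|\le M\sqrt n$ and $1\le m\le w$. Then w.v.h.p., if $\ell$ is admissible,*
$$\Bigl|\sum_{k=0}^{m-1}Z_n(\ell+2k,s)-m\Lambda_\ell\Bigr|\le o(m\Lambda_\ell)+B\sqrt{mW_\ell}. \tag{5.7}$$

**Proof of Theorem 2.** Take $m=1$. Since $\kappa<\kappa_c(b)$, (4.3) gives $W_\ell\ge e^{cn}$. By (4.4), $B\sqrt{W_\ell}=o(\Lambda_\ell)$, which proves the first equality in (2.1). The second follows from (4.4) and $\zeta\ell/M=o(\sqrt n)$.

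For perfect partitions, apply (2.1) to $\ell=0$ and $\ell=1$, one of which is admissible. The Gaussian limits were obtained in Section 4.2. ∎

## 6. The Hard Phase

### 6.1 The optimal discrepancy

Write $W=W_0$, and let $T(d)$ be the number of vectors of bias $s$ with discrepancy at most $d$. According to the parity of $\sum_jX_j$, the count $T(d)$ is the sum in (5.7) with $(\ell,m)=(-d,d+1)$ or with $(\ell,m)=(1-d,d)$. For $1\le d<w$, both choices have $d\le m\le2d$ and $W_\ell=(1+o(1))W$.

There are $O(n)$ powers of two in $[1,w)$. By (5.7), (4.4) and a union bound, w.v.h.p. each such power $d$ satisfies
$$\frac{dW}{2B}-2B\sqrt{dW}\le T(d)\le3dW+2B\sqrt{dW}.$$
In particular,
$$T(d)=0\ \text{ if } dW\le B^{-3},\qquad 0<T(d)\le4dW\ \text{ if } dW\ge B^5. \tag{6.1}$$

Let $d\ge1$ be the least power of two with $dW\ge B^5$. Since $\kappa_c(b)\ge c$, (4.3) gives $MW\ge e^{cn}$, and so $d<w$. By (6.1), w.v.h.p.
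$$d_{opt}\le\max\{1,\,2B^5/W\},\qquad Z_{opt}\le4\max\{W,\,2B^5\}. \tag{6.2}$$
If $W\le B^{-3}$, we can also take the greatest power of two $d\ge1$ with $dW\le B^{-3}$. Thus w.v.h.p.
$$W\le B^{-3}\quad\Longrightarrow\quad d_{opt}>\max\{1,\,1/(2B^3W)\}. \tag{6.3}$$

**Proof of Theorem 3, apart from uniqueness.** Recall that
$$\log W=n(\kappa_c(b)-\kappa)\log2+\sqrt n\,S_n,$$
and that $|S_n|\le\log n$ w.v.h.p. Part (b) now follows from (6.2). In part (a), $W$ is w.v.h.p. exponentially small, so (6.2) and (6.3) give $d_{opt}>1$ and $d_{opt}=W^{-1}e^{O(\log^2n)}$.

In part (c), $n^{-1/2}\log W$ converges in distribution to a Gaussian with mean $-\lambda\log2$ and variance $\gamma(b_0)^2>0$. By (6.2) and (6.3), w.v.h.p. a perfect partition exists if $W\ge2B^5$, and none exists if $W\le B^{-3}$. Since $\log B=o(\sqrt n)$, the limiting probability is the probability that this Gaussian is positive. ∎

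### 6.2 Uniqueness of the optimal partition

This subsection is not needed for the results of [1].

**Proof of uniqueness in Theorem 3(a).** Put $d=\lceil2^{(\kappa-\kappa_c(b))n}e^{2\sqrt n\log n}\rceil$. Then $d\le w$, and w.v.h.p. $d_{opt}\le d$ by (6.2).

Use the conditioning and the set $\Omega$ from Lemma 5.1, with $\ell=0$. If $\sigma'\ne\pm\sigma$, then the sums $Y$ and $Y'$ over the agreements and disagreements are both nonempty. By (5.2), each possible value of $(\sigma\cdot X,\sigma'\cdot X)$ has conditional probability at most $N^{-2}$. So the conditional probability that some such pair of bias $s$ satisfies $|\sigma\cdot X|=|\sigma'\cdot X|\le d$ is at most
$$(4d+1)|\Omega|^2/N^2\le Cn^2dW^2 .$$
W.v.h.p. this bound is at most $2^{(\kappa_c(b)-\kappa)n+o(n)}\le e^{-cn}$. Hence w.v.h.p. no such pair exists. ∎

## 7. The Sorted Phase

**Proof of Theorem 4.** The $X_j$ are distinct with probability at least $1-\binom n2/M\to1$. Order them as $X_{(1)}<\dots<X_{(n)}$, and let $k=(n+s)/2$. A vector of bias $s$ has exactly $k$ entries equal to $+1$. So the vector $\sigma^*$ that puts these entries on the $k$ smallest integers is the unique minimizer of $\sigma\cdot X$ among vectors of bias $s$.

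Realize $X_j$ as $\lceil MU_j\rceil$, with $U_j$ independent and uniform on $[0,1]$. The Glivenko–Cantelli theorem gives $\max_j|X_{(j)}/M-j/n|\to0$ in probability. Hence, w.h.p.,
$$\frac{\sigma^*\cdot X}{Mn}=\frac{2\sum_{j\le k}X_{(j)}-\sum_{j\le n}X_{(j)}}{Mn}=\Bigl(\frac kn\Bigr)^2-\frac12+o(1)=\frac{(1+b)^2-2}4+o(1).$$
For $b>b_c$ this is positive and bounded away from zero. Therefore $\sigma^*$ is also the unique minimizer of $|\sigma\cdot X|$. ∎

## 8. Open Problems

In the hard phase, we determine $d_{opt}$ only up to a factor $e^{O(\log^2n)}$. Corollary 5.1 suggests that the smallest discrepancies, multiplied by $\Lambda_0$, converge to a Poisson process, as they do after rescaling in the unconstrained problem [2]. We have not proved this.

Our estimates also require $b$ to stay away from $b_c$, so they do not describe the crossover to the sorted phase. Finally, the proof is not constructive, and it does not address the question in [1] of whether perfect partitions can be found efficiently in the perfect phase.
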